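\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\mV}{\mathrm{V}}
\newcommand{\mG}{\mathrm{G}}
\newcommand{\mE}{\mathrm{E}}
\newcommand{\Cp}{\mathsf{C}}
\newcommand{\rnd}[2]{\lfloor #1\rceil_{#2}}
\newcommand{\dist}{\mathrm{dist}}

\title{\LARGE\bf A Data-Rate Theorem for Compressed Distributed Optimization over Broadcast Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast distributed optimization can converge when each agent broadcasts compressed messages to its neighbors at a limited bit rate. Spatio-temporal compressors are known to preserve exponential convergence, and we ask for the best exponent over all compressors and all algorithms. First, we find the capacity for computing a sum at every agent of an arbitrary strongly connected directed network with local broadcasts. It is given by a linear program over vertex cuts, is in general below the cut-set bound, and is attained by network coding. Next, we prove that the optimal convergence exponent for twice continuously differentiable convex problems in dimension $d$ equals this capacity divided by $d$. Any algorithm, however nonlinear, time-varying or randomized, exceeds this value only on a null set of linear perturbations of the costs. A primal-dual algorithm with a predictive spatio-temporal quantizer achieves every smaller exponent on every nondegenerate problem. The optimal exponent involves neither the condition number nor the Laplacian spectrum. On a $k$-regular, $k$-connected network of $n$ agents, each broadcasting $b$ bits per round, it equals $\frac{nk}{(n-1)(k+1)}\cdot\frac{b}{d}$. Finally, we evaluate it on standard networks.
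\end{abstract}
{\bf keywords}: Communication compression; distributed optimization; exponential convergence; data-rate theorem; network coding

\section{Introduction}\label{sec.intro}

Networks of sensors, robots and computing devices often have to agree on a decision that minimizes a sum of privately held costs. Each agent talks to a few neighbors, typically by a local broadcast, and the bit rate of these broadcasts limits the accuracy that can be reached in a given time. This paper is about the exact form of that limit.

When messages are exact real vectors, consensus-based algorithms converge exponentially on smooth strongly convex problems. The optimal rates of first-order gossip methods are known in terms of the condition number and the Laplacian spectrum \cite{Scaman}.

Many ways of compressing the messages preserve exponential convergence. Quantizers with a shrinking range were developed for consensus \cite{Carli,Li} and for optimization \cite{Magnusson,Michelusi}, and contractive compressors were applied to error states in \cite{Yi}. Ren et al.\ \cite{Ren1,Ren2} introduced spatio-temporal (ST) compressors, which are defined by the exponential stability of the flow they generate. They embedded these compressors in primal-dual flows, either directly or through an error-state filter. A recent scheme with scalar messages is given in \cite{Rostami}. These works establish convergence for particular designs. To judge how far compression can reduce the communication burden, a question posed in \cite{Ren2}, one needs the largest exponent that \emph{any} design can have at given bit rates. For the stabilization of a linear plant over a single channel, the corresponding benchmark is the data-rate theorem \cite{Tatikonda,Nair}.

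For networks, the available answers are partial. The bit lower bounds of \cite{Tsitsiklis,Korhonen} are order-wise and do not reflect the topology, and the sharp rates of \cite{Lin} concern a single worker. Link bandwidths in stochastic optimization are treated up to logarithmic factors in \cite{Tyurin}. For averaging and function computation over point-to-point links, bounds based on cuts appear in \cite{Ayaso,Su,Xu}. The works \cite{Kowshik,Zhou} compare the cut-set bound with aggregation along trees, and leave gaps of up to a factor of two on standard graphs. The optimality of tree schedules in wired networks is studied in \cite{Ballan,Collective}. Computation by broadcasts has been analyzed when all agents hear each other \cite{Ma}. To our knowledge, the optimal exponent under local broadcasts was not known even for average consensus on a ring.

In this paper, we determine this exponent for every strongly connected directed graph and all bit rates $b_1,\dots,b_n$. It equals $\Cp/d$, where
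\[
\Cp=\max_{\rho}\ \min_{X}\ \frac{\sum_{j\in N(X)}b_j}{|N(X)|+\sum_{j\notin X\cup N(X)}\rho_j}.
\]
Here $\rho$ is a probability vector on the agents, $X$ is a nonempty proper set of agents, and $N(X)$ consists of the agents outside $X$ that are heard in $X$. The central step is to show that $\Cp$ is the capacity of the network for computing a sum at all agents. The converse rests on the fact that every agent must broadcast its own contribution, and that its neighbors have to listen to this whether they need it or not. Cut-set arguments do not see this cost. The matching algorithm keeps the primal-dual and error-state structure of \cite{Ren1}, adds a predictor to the filter, and replaces Laplacian mixing by coded summation.

Section \ref{sec.pro} sets up the problem and defines $\Cp$. Section \ref{sec.main} states the summation theorem, the converse for optimization and the matching algorithm. Section \ref{sec.num} gives examples and Section \ref{sec.con} concludes. The proofs are in the Appendices.

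{\bf Notation.} The Euclidean norm is $\|\cdot\|$. The maximum norm and its induced matrix norm are $\|\cdot\|_\infty$. Logarithms, entropies $H$ and mutual informations $I$ are in base $2$. For numbers $a_i$ indexed by agents, $a(X)=\sum_{i\in X}a_i$. We write $\rnd{y}{\delta}$ for the entrywise rounding of $y$ to a nearest multiple of $\delta$, and $\mathbb{F}_p$ for the field with $p$ elements.

\section{Problem Formulation}\label{sec.pro}

\subsection{Distributed Optimization}

Each agent $i\in\mV=\{1,\dots,n\}$, $n\ge2$, holds a cost $f_i:\mathbb{R}^d\to\mathbb{R}$. All agents seek a solution of
\begin{equation}\label{eq:DO}
\min_{x\in\mathbb{R}^d}\ f(x):=\sum_{i=1}^n f_i(x).
\end{equation}
We use the smoothness and convexity hypotheses of \cite{Ren1}.

\begin{assumption}\label{ass-f}
Each $f_i$ is twice continuously differentiable and has an $L_f$-Lipschitz gradient. The sum $f$ is convex.\hfill$\square$
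\end{assumption}

The local costs need not be convex. We call the problem \emph{nondegenerate} if $f$ has a minimizer $s^\ast$ with $\nabla^2f(s^\ast)$ positive definite. This minimizer is then unique. Strongly convex problems are nondegenerate.

No lower bound can hold for one fixed problem, since an algorithm may have the solution built in. We therefore consider, for $w=(w_1,\dots,w_n)\in\mathbb{R}^{nd}$, the \emph{tilted} costs $f_i(x)-w_i^Tx$, whose solution set is
\[
\mathcal{S}_w=\Big\{s\in\mathbb{R}^d:\ \nabla f(s)=\sum_{i=1}^nw_i\Big\}.
\]
Average consensus is the case $f_i(x)=\frac12\|x\|^2$. By Sard's theorem, the critical values of the $C^1$ map $\nabla f:\mathbb{R}^d\to\mathbb{R}^d$ form a null set. Hence the tilted problem is nondegenerate for almost every $w$ with $\mathcal{S}_w\ne\emptyset$.

The agents communicate over a directed graph $\mG=(\mV,\mE)$ without loops, where $(j,i)\in\mE$ means that $i$ hears $j$. Undirected graphs are a special case.

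\begin{assumption}\label{ass-G}
The graph $\mG$ is strongly connected. Each agent $i$ has a bit rate $b_i>0$. The graph and the rates are known to the agents.\hfill$\square$
\end{assumption}

\subsection{Distributed Algorithms with Compressed Broadcasts}

In the flows of \cite{Ren1}, an agent sends one compressed message to all of its neighbors. We keep this feature and impose no other structure.

\begin{definition}\label{def-alg}
An \emph{algorithm with rates $b$} runs in rounds $t=1,2,\dots$. In round $t$, each agent $i$ broadcasts a symbol $z_i(t)$ to all agents that hear it, and then outputs an estimate $x_i(t)$. The following properties are required.
\begin{itemize}
\item[i)] The symbol and the estimate are functions of $t$, the agent's own cost, the symbols it has received so far, and a common random seed that is independent of the costs. They are measurable in the seed and the tilt.
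\item[ii)] For each value of the seed, the string $(z_i(1),\dots,z_i(t))$ takes at most $2^{b_it+o(t)}$ values as the costs vary. The $o(t)$ term does not depend on the seed.
\end{itemize}
The algorithm \emph{achieves the exponent $\gamma$} on a problem with solution set $\mathcal{S}$ if $\max_i\dist(x_i(t),\mathcal{S})=\mathcal{O}(2^{-\gamma t})$.\hfill$\square$
\end{definition}

\begin{remark}
Definition \ref{def-alg} covers every sampled implementation of an ST-compressed flow whose messages, including any scalars and indices, are encoded at rates $b$. It allows unlimited memory and local computation, compressors that differ between agents, and variable-length or event-triggered messages. Information carried by timing or silence is counted in ii).\hfill$\square$
\end{remark}

\subsection{Summation Capacity}

For a set $X\subseteq\mV$, define the agents that $X$ hears and the agents that it does not hear:
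\[
N(X)=\{j\notin X:\ (j,i)\in\mE\text{ for some }i\in X\},\qquad F(X)=\mV\setminus(X\cup N(X)).
\]
By strong connectivity, $N(X)\neq\emptyset$ whenever $\emptyset\ne X\subsetneq\mV$.

\begin{definition}\label{def-C}
The \emph{summation capacity} of $(\mG,b)$ is
\begin{equation}\label{eq:C}
\Cp=\max_{\rho\ge0,\ \rho(\mV)=1}\ \ \min_{\emptyset\ne X\subsetneq\mV}\ \frac{b(N(X))}{|N(X)|+\rho(F(X))}.
\end{equation}
\hfill$\square$
\end{definition}

One may think of $\rho_j$ as the share of the sum that is assembled at agent $j$. The denominator in \eqref{eq:C} is then the load on $N(X)$ per unit of the sum. Each agent in $N(X)$ sends one unit, consisting of partial sums and its own finished share. Together, these agents must also relay the shares assembled in $F(X)$. Taking $X=\mV\setminus\{i\}$ gives
\begin{equation}\label{eq:cutset}
\Cp\le\min_i b_i,
\end{equation}
which is the cut-set bound.

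We call $\mG$ \emph{$k$-connected} if deleting fewer than $k$ agents always leaves a strongly connected graph.

\begin{proposition}\label{prop-1}
Let Assumption \ref{ass-G} hold, with $b_i=b$ for all $i$.
\begin{itemize}
\item[a)] If $\mG$ is $k$-connected, then $\frac{k}{k+1}b\le\Cp\le b$. In particular, $\Cp\ge b/2$ on every graph. Moreover, $\Cp=b$ if and only if some agent is heard by all the others.
\item[b)] If $\mG$ is $k$-connected and all in-degrees and out-degrees equal $k$, then
\[
\Cp=\frac{nk}{(n-1)(k+1)}\,b.
\]
\item[c)] If $\mG$ is an undirected tree with $n\ge3$, and exactly $m$ agents are adjacent to a leaf, then $\Cp=\frac{m}{2m-1}\,b$.\hfill$\square$
\end{itemize}
\end{proposition}

\begin{remark}
Formula \eqref{eq:C} is a linear program. For $R\in\mathbb{R}_+^n$, put $\lambda=R(\mV)$ and $g_i=b_i-\lambda+R_i$. Then $\Cp$ is the largest $\lambda$ for which $g\ge0$ and $g(N(X))+R(X)\ge\lambda$ for all nonempty $X$. These constraints can be checked by $n$ maximum-flow computations with vertex capacities. Thus $\Cp$ is computable in polynomial time for rational rates.\hfill$\square$
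\end{remark}

\section{Main results}\label{sec.main}

We first solve the underlying summation problem and then derive both sides of the data-rate theorem from it.

\subsection{Summation over Broadcast Networks}

A \emph{protocol} is a deterministic algorithm with finitely many rounds, in which the agents hold discrete inputs in place of costs.

\begin{theorem}\label{thm-1}
Let Assumption \ref{ass-G} hold.
\begin{itemize}
\item[i)] Let agent $i$ hold an element $u_i$ of a finite abelian group $\Gamma$. Consider a protocol in which, for some $T\ge0$ and every $i$, the entire string broadcast by agent $i$ takes at most $2^{b_iT}$ values. Suppose that all agents output $\sum_ju_j$ for a fraction $\varphi>0$ of the inputs in $\Gamma^n$. Then
\begin{equation}\label{eq:strong}
\log|\Gamma|\le\Cp T+(n+1)\log(1/\varphi).
\end{equation}
\item[ii)] Let agent $i$ send $\lfloor b_it\rfloor-\lfloor b_i(t-1)\rfloor$ bits in round $t$. For every $\epsilon>0$ there is a constant $c_\epsilon$ with the following property. For every $B\geq1$, and starting from any round, all agents can compute the exact sum of their integers $u_i\in[0,2^B)$ in a fixed number of rounds
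\[
\tau(B)\le(1+\epsilon)B/\Cp+c_\epsilon .
\]
\end{itemize}
\hfill$\square$
\end{theorem}

Thus $\Cp$ is the capacity with zero error. Above this rate, the fraction of correctly summed inputs decays exponentially in time.

\begin{remark}
In part i), the transcript is split among its senders by the chain rule, as in the secret key converse of Csisz\'ar and Narayan \cite{Csiszar}. Conditioning on the successful inputs is the change-of-measure method described in \cite{Tyagi}. Part ii) combines aggregation along trees with random linear network coding \cite{Ahlswede,Ho}, whose benefit for local broadcasts is known from \cite{Fragouli}. The new point is that any protocol defines shares $\rho$, through the information that each agent reveals about the sum, and that these shares satisfy exactly the constraints that coding requires.\hfill$\square$
\end{remark}

\subsection{Limit of Arbitrary Compressors}

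In the next theorem, the algorithm may be designed with full knowledge of $f_1,\dots,f_n$. Only the tilts are private.

\begin{theorem}\label{thm-2}
Let Assumptions \ref{ass-f} and \ref{ass-G} hold. Run any algorithm with rates $b$ on the tilted costs, and let $\gamma>\Cp/d$.
\begin{itemize}
\item[i)] If $w$ is uniformly distributed on a translate of $[0,1)^{nd}$, then
\[
\Pr\Big\{\max_i\Big\|\nabla f(x_i(t))-\sum_jw_j\Big\|\le2^{-\gamma t}\Big\}\le2^{-\frac{d\gamma-\Cp}{n+1}t+o(t)}.
\]
\item[ii)] For Lebesgue-almost every $w$, with probability one,
\[
\max_i\dist(x_i(t),\mathcal{S}_w)>2^{-\gamma t}\quad\text{for all sufficiently large }t.
\]
\end{itemize}
\hfill$\square$
\end{theorem}

The theorem applies to each choice of $f_1,\dots,f_n$, and not merely to a worst case. It also rules out faster convergence along a subsequence of rounds.

\subsection{Distributed Primal-Dual Algorithm with a Predictive Spatio-Temporal Compressor}

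We now give an algorithm that approaches the limit. All agents hold the same primal iterate $x^k$. Agent $i$ also holds a dual variable $v_i^k$, which serves as a filter for its gradient, and a fixed approximation $A_i$ of its Hessian. With $A=\sum_jA_j$ and a shrinking scale $\delta_k$, the iteration is
\begin{equation}\label{eq:alg}
\begin{array}{rcl}
q_i^k&=&\rnd{\nabla f_i(x^k)-v_i^k}{\delta_{k+1}},\\[3pt]
x^{k+1}&=&x^k-A^{-1}\sum_{j=1}^nq_j^k,\\[3pt]
v_i^{k+1}&=&v_i^k+q_i^k+A_i(x^{k+1}-x^k).
\end{array}
\end{equation}
It conserves $\sum_iv_i^k$. The agents need only the sum of the $q_j^k$, which they obtain from Theorem \ref{thm-1}.ii). The complete procedure restarts \eqref{eq:alg} whenever the quantizer overflows.

\medskip\noindent{\bf Algorithm 1.} Fix an integer $B\ge1$. For $a=1,2,\dots$, carry out the following \emph{attempt}.
\begin{enumerate}
\item Starting from $y^0=0$, compute
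\[
y^{j+1}=y^j-\frac1a\sum_{i=1}^n\rnd{\nabla f_i(y^j)}{a^{-2}},\qquad 0\le j<a^2,
\]
and set $x^0=y^{a^2}$.
\item Set $A_i=\rnd{\nabla^2f_i(x^0)}{a^{-2}}$ and $p_i=\rnd{\nabla f_i(x^0)}{a^{-2}}$. Compute $A=\sum_jA_j$ and $\sum_jp_j$. If $A$ is singular, go to the next attempt. Otherwise set
\[
v_i^0=p_i-\frac1n\sum_jp_j,\qquad \delta_k=a^{-1/4}2^{-Bk}.
\]
\item For $k=0,1,\dots$, test whether $\|\nabla f_i(x^k)-v_i^k\|_\infty\le\delta_k$ for all $i$. If so, apply \eqref{eq:alg}. If not, go to the next attempt.
\end{enumerate}
The estimate $x_i(t)$ is the most recently computed $x^k$, or zero before the first one exists.
\medskip

Every sum above consists of integer multiples of a common step and is computed exactly. The test in Step 3 is a sum of one-bit flags. In Steps 1 and 2 the integers have no prior bound. The agents find one by summing flags for the bounds $2,4,8,\dots$ in turn, and then shift the integers to make them nonnegative.

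\begin{theorem}\label{thm-3}
Let Assumption \ref{ass-G} hold and let $\gamma<\Cp/d$. There is a choice of $B$ and of the summation protocol, depending only on $\mG$, $b$, $d$ and $\gamma$, for which Algorithm 1 is a deterministic algorithm with rates $b$ and satisfies
\[
\max_i\|x_i(t)-s^\ast\|=\mathcal{O}(2^{-\gamma t})
\]
on every nondegenerate problem that satisfies Assumption \ref{ass-f}.\hfill$\square$
\end{theorem}

Theorems \ref{thm-2} and \ref{thm-3}, together with the consequence of Sard's theorem noted in Section \ref{sec.pro}, give the data-rate theorem.

\begin{corollary}\label{cor-1}
Let Assumptions \ref{ass-f} and \ref{ass-G} hold. Each exponent below $\Cp/d$ is achieved by a single algorithm with rates $b$ for almost every $w$ with $\mathcal{S}_w\neq\emptyset$, and for every $w$ if $f$ is strongly convex. No algorithm with rates $b$ achieves an exponent above $\Cp/d$, with positive probability, on a set of $w$ of positive measure.\hfill$\square$
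\end{corollary}

In the normalization $\|x_i(t)-s^\ast\|^2=\mathcal{O}(e^{-\gamma t})$ used in \cite{Ren1}, the threshold is $(2\ln2)\,\Cp/d$.

\begin{remark}
The shrinking quantizer in \eqref{eq:alg} follows \cite{Carli,Li} and resembles the scaled flooring compressor of \cite{Ren2}. Quantized Hessians were used in \cite{Alimisis}. The prediction term $A_i(x^{k+1}-x^k)$ is what gives the sharp constant. Without it, the next filter error would generally be of order $\delta_k$ instead of $\delta_{k+1}$, so an iteration would send about $2B$ bits per coordinate to gain $B$ bits of accuracy.\hfill$\square$
\end{remark}

\begin{remark}
Algorithm 1 needs no knowledge of $L_f$, of a strong convexity constant, or of a bound on $s^\ast$. The result is asymptotic, however. The constant in $\mathcal{O}(\cdot)$ depends on the conditioning of the problem and on the continuity of the Hessians, and the transient may be long. There is thus no conflict with the dimension-free lower bounds of \cite{Scaman}.\hfill$\square$
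\end{remark}

\section{Numerical Examples}\label{sec.num}

Table \ref{tab:C} lists exact values obtained from Proposition \ref{prop-1}. In every row the cut-set bound \eqref{eq:cutset} gives only $\Cp\le b$. The optimal exponent stays bounded away from zero as the network grows, even on rings and paths, whose spectral gaps are of order $n^{-2}$.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
\hline
Network & $\Cp/b$ & Limit as $n\to\infty$\\ \hline
Complete graph or star & $1$ & $1$\\
Directed ring & $\frac{n}{2(n-1)}$ & $1/2$\\
Undirected path, $n\ge4$ & $2/3$ & $2/3$\\
Undirected ring & $\frac{2n}{3(n-1)}$ & $2/3$\\
Two-dimensional torus & $\frac{4n}{5(n-1)}$ & $4/5$\\
Hypercube, $n=2^k$ & $\frac{nk}{(n-1)(k+1)}$ & $1$\\ \hline
\end{tabular}
\caption{Summation capacity with equal rates $b$. The optimal exponent is $\Cp/d$.}
\label{tab:C}
\end{table}

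The simulations in \cite{Ren1} use an undirected ring with $n=10$ and $d=5$. There the optimal exponent is $4b/27$. Asymptotically, each further decimal digit of accuracy therefore costs about $22.4/b$ rounds under the best possible compression. The cut-set bound would suggest $16.6/b$ rounds.

Trees alone do not reach the capacity of the undirected ring. Gathering one symbol along a tree takes $n-1$ broadcasts. Forwarding the total without coding takes at least $n-2$ more, since the first broadcast informs two agents and each later one informs at most one new agent. The resulting rate is at most $nb/(2n-3)$, which is below $\Cp$ for $n\ge4$.

On a directed ring, local broadcasts and point-to-point links coincide. Theorem \ref{thm-1} then shows that the rate $n/(2(n-1))$ achieved in \cite[Theorem 5]{Zhou} is optimal.

\section{Conclusions}\label{sec.con}

We have found the optimal convergence exponent of distributed optimization with rate-limited local broadcasts on every strongly connected graph. It is the summation capacity of the network divided by the dimension. No compressor can improve on it, and a primal-dual algorithm with a predictive ST quantizer and coded summation comes arbitrarily close. The result concerns fixed graphs with noiseless broadcasts. We have not determined the shortest possible transient, or the exponent when the neighbors of an agent lose its packets independently.

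\appendix

\section{Proof of Proposition \ref{prop-1}}

With equal rates, \eqref{eq:C} reads $\Cp=b/(1+\theta)$, where
\[
\theta=\min_\rho\ \max_{\emptyset\neq X\subsetneq\mV}\ \frac{\rho(F(X))}{|N(X)|}.
\]
If $F(X)\ne\emptyset$, then deleting $N(X)$ leaves no path from $F(X)$ to $X$. In a $k$-connected graph this forces $|N(X)|\ge k$.

\emph{Proof of a).} The preceding observation gives $0\le\theta\le1/k$. We have $\theta=0$ exactly when some agent lies in no set $F(X)$. This holds exactly when that agent is heard by all the others.

\emph{Proof of b).} If $F(X)\neq\emptyset$, then $|N(X)|\ge k$ and $|F(X)|\le n-k-1$. The uniform $\rho$ therefore gives $\theta\le(n-k-1)/(nk)$.

Conversely, each agent belongs to exactly $k+1$ of the $n$ sets $\{j\}\cup N(\{j\})$. For any $\rho$, one of these sets has mass at most $(k+1)/n$. Taking $X=\{j\}$ for this set gives the opposite inequality. Hence $1+\theta=(n-1)(k+1)/(nk)$.

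\emph{Proof of c).} If $m=1$, the tree is a star and a) applies. Let $m\ge2$. Pair each of the $m$ agents with one adjacent leaf. The pairs are disjoint, so for any $\rho$ one pair has mass at most $1/m$. Taking its leaf as $X$ gives $\theta\ge1-1/m$.

Now let $\rho$ be uniform on the $m$ agents. If $|N(X)|\ge2$, the ratio is at most $1/2\le1-1/m$. If $N(X)=\{v\}$, then $X$ is a union of components of the tree with $v$ deleted, so $X$ contains a leaf. The neighbor of this leaf is not in $F(X)$, and the ratio is again at most $1-1/m$. Hence $\theta=1-1/m$.\hfill$\square$

\section{Proof of Theorem \ref{thm-1}}

\subsection{Proof of i)}

Put $\ell=\log|\Gamma|$ and $\Lambda=\log(1/\varphi)$. We may assume $\ell>0$. Let $u=(u_1,\dots,u_n)$ be uniformly distributed on the set of inputs for which all agents are correct. Write $U=\sum_ju_j$ and $u_{-i}=(u_j)_{j\ne i}$. Since $H(u)=n\ell-\Lambda$ and $H(u_{-i})\le(n-1)\ell$,
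\begin{equation}\label{eq:ent}
H(u_i\mid u_{-i})\ge\ell-\Lambda,\qquad H(U)\ge H(U\mid u_{-1})=H(u_1\mid u_{-1})\ge\ell-\Lambda.
\end{equation}

\emph{Step 1: the shares.} List all broadcast symbols as $Z=(\zeta_1,\zeta_2,\dots)$, ordered by round and within a round by sender. Let $\mathcal{I}_i$ be the set of indices of the symbols sent by $i$. For $Y\subseteq\mV$, let $Z_Y$ be the symbols sent by the agents in $Y$. If $\nu\in\mathcal{I}_i$, then $\zeta_\nu$ is a function of $u_i$ and the earlier symbols $\zeta_{<\nu}$. Define
\[
h_i=\sum_{\nu\in\mathcal{I}_i}H(\zeta_\nu\mid\zeta_{<\nu},U),\qquad r_i=\sum_{\nu\in\mathcal{I}_i}I(\zeta_\nu;U\mid\zeta_{<\nu}).
\]
We have $r_i\ge0$, and the chain rule gives $r(\mV)=I(Z;U)\le\ell$. Hence there is a probability vector $\rho$ with $r_i\le\ell\rho_i$ for all $i$.

\emph{Step 2: every agent reveals its input.} Any agent $j\ne i$ computes $U$ from $u_j$ and $Z$. Thus $u_i$ is a function of $(u_{-i},Z)$. Since $Z$ is a function of $u$, it follows that $H(Z\mid u_{-i})=H(u_i\mid u_{-i})$. For $\nu\notin\mathcal{I}_i$ we have $H(\zeta_\nu\mid\zeta_{<\nu},u_{-i})=0$. Therefore
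\[
h_i+r_i=\sum_{\nu\in\mathcal{I}_i}H(\zeta_\nu\mid\zeta_{<\nu})\ge\sum_{\nu\in\mathcal{I}_i}H(\zeta_\nu\mid\zeta_{<\nu},u_{-i})=H(Z\mid u_{-i}).
\]
With \eqref{eq:ent}, this gives
\begin{equation}\label{eq:h}
h_i\ge\ell(1-\rho_i)-\Lambda.
\end{equation}

\emph{Step 3: what a set of agents must hear.} Let $\emptyset\ne X\subsetneq\mV$ and $Y=X\cup N(X)$. By induction on the rounds, the inputs $u_X=(u_i)_{i\in X}$ and the symbols $Z_{N(X)}$ determine everything that the agents in $X$ receive, send and output. In particular, they determine $Z_Y$ and $U$. Hence
\[
|X|\ell+b(N(X))T\ge H(u_X,Z_{N(X)})\ge H(U)+H(Z_Y\mid U).
\]
Expand $H(Z_Y\mid U)$ by the chain rule. Conditioning each term on all earlier symbols, including those sent from outside $Y$, can only decrease it. So $H(Z_Y\mid U)\ge h(Y)$. Using \eqref{eq:ent}, \eqref{eq:h} and $|Y|\le n$, we obtain
\begin{align}
b(N(X))T&\ge\ell+\ell\big(|Y|-\rho(Y)\big)-|X|\ell-(n+1)\Lambda\notag\\
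&=\ell\big(|N(X)|+\rho(F(X))\big)-(n+1)\Lambda.\label{eq:cut}
\end{align}

\emph{Step 4: conclusion.} By \eqref{eq:C}, for this $\rho$ there is a set $X$ with $b(N(X))\le\Cp D$, where $D=|N(X)|+\rho(F(X))\ge1$. Dividing \eqref{eq:cut} by $D$ gives \eqref{eq:strong}.\hfill$\square$

\subsection{Proof of ii)}

Let $\rho$ attain the maximum in \eqref{eq:C}. We construct a block code with positive integer parameters $J$ and $K$ and a prime
\begin{equation}\label{eq:p}
p>(K+nJ+2)^n.
\end{equation}

\emph{Step 1: allocation of the rates.} Choose integers $R_i\ge\lfloor J\rho_i\rfloor$ with $R(\mV)=J$, and put
\[
g_i=\big\lceil J(b_i/\Cp-1+\rho_i)\big\rceil+n.
\]
By \eqref{eq:cutset}, $g_i\ge1$. For $\emptyset\ne X\subsetneq\mV$, formula \eqref{eq:C} gives $b(N(X))/\Cp-|N(X)|\ge\rho(F(X))$. Since $N(X)\neq\emptyset$,
\[
g(N(X))\ge J\big(\rho(F(X))+\rho(N(X))\big)+n,\qquad R(X)\ge J\rho(X)-n.
\]
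Consequently,
\begin{equation}\label{eq:gR}
g(N(X))+R(X)\ge J\qquad\text{for all nonempty }X\subseteq\mV,
\end{equation}
where the case $X=\mV$ is trivial.

Time is divided into slots. In each slot, agent $i$ will broadcast at most
\begin{equation}\label{eq:load}
J-R_i+g_i\le Jb_i/\Cp+n+2
\end{equation}
symbols of $\mathbb{F}_p$. Each agent holds a vector in $\mathbb{F}_p^{JK}$, and $U$ denotes the sum of these vectors. The $JK$ positions are split into $K$ chunks of length $J$. In every chunk, $R_r$ positions are assigned to agent $r$.

\emph{Step 2: aggregation.} For each $r$, fix a tree of shortest directed paths to $r$. Let $i\neq r$ be at distance $\Delta\in\{1,\dots,n-1\}$ from $r$. In slot $c+n-1-\Delta$, agent $i$ broadcasts its partial sums for the positions of chunk $c$ assigned to $r$. These are its own symbols plus the partial sums that its children broadcast in the preceding slot.

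Agent $r$ thus knows its positions of chunk $c$ of $U$ by the end of slot $c+n-2$. Aggregation costs agent $i$ at most $\sum_{r\ne i}R_r=J-R_i$ symbols per slot.

\emph{Step 3: dissemination.} Each agent keeps a buffer, which is initially empty. For $s=1,\dots,K+nJ$, the following \emph{stage $s$} takes place in slot $s+n-1$.
\begin{itemize}
\item If $s\le K$, each agent appends its own positions of chunk $s$ of $U$ to its buffer.
\item Each agent $i$ broadcasts $g_i$ linear combinations of its buffer.
\item Each agent appends the combinations that it hears.
\end{itemize}
All buffers are linear functions of $U$. It suffices to find coefficients for which no final buffer vanishes when $U\ne0$, since every agent can then recover $U$.

Choose all coefficients independently and uniformly from $\mathbb{F}_p$. For a fixed $U\ne0$, let $X_s$ be the set of agents whose buffer has no nonzero entry at the moment of broadcasting in stage $s$. Let $X_{K+nJ+1}$ be the corresponding set after the last stage. These sets form a decreasing chain. Moreover, $X_s\ne\mV$ for $s>K$, because a nonzero symbol of $U$ has been appended by then. A failure at $U$ means that all sets in the chain are nonempty.

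Fix a decreasing chain of nonempty sets with $X_s\ne\mV$ for $s>K$. We bound the expected number of $U\neq0$ that produce it.
\begin{itemize}
\item The chain can occur only if, for each $s\le K$, the positions of chunk $s$ assigned to $X_s$ are zero. At most $\prod_{s\le K}p^{J-R(X_s)}$ vectors $U$ have this property.
\item Suppose $X_{s+1}=X_s$. Every agent in $N(X_s)$ has a nonzero buffer in stage $s$, so given the past its combinations are independent and uniform. They must all vanish, because they are heard in $X_{s+1}$. This has conditional probability $p^{-g(N(X_s))}$.
\end{itemize}
Multiply these bounds stage by stage. A stage $s\le K$ contributes a factor at most $1$ if $X_{s+1}=X_s$, by \eqref{eq:gR}, and at most $p^J$ otherwise. A stage $s>K$ contributes at most $p^{-1}$ if $X_{s+1}=X_s$, and at most $1$ otherwise. The chain changes at most $n-1$ times. Each change raises the bound by a factor of at most $p^J$, so the product is at most
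\[
p^{(n-1)J}p^{-nJ}\le p^{-1}.
\]

A chain is specified by the number of its sets that contain each agent. There are thus at most $(K+nJ+2)^n$ chains. By \eqref{eq:p}, the expected number of failing $U$ is less than one. Suitable coefficients therefore exist, and we fix them.

\emph{Step 4: counting rounds.} In any $W$ consecutive rounds, agent $i$ can send at least $b_iW-1$ bits. By \eqref{eq:cutset} and \eqref{eq:load}, a slot fits into
\[
W=\big\lceil(J+n+3)\lceil\log p\rceil/\Cp\big\rceil
\]
rounds. A block takes $K+nJ+n-1$ slots.

Write the integers $u_i$ in base $\beta=\lfloor p/n\rfloor\geq2$. A sum of $n$ digits is less than $p$, so the digit sums in $\mathbb{F}_p$ determine the integer sum. Integers of $B$ bits require at most $B/(JK\log\beta)+1$ blocks. The coefficient of $B$ in the number of rounds is
\[
\frac{(K+nJ+n-1)W}{JK\log\beta}\ \longrightarrow\ \frac{K+nJ+n-1}{K}\cdot\frac{J+n+3}{J}\cdot\frac1{\Cp}\qquad(p\to\infty).
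\]
Choosing first $J$, then $K$, and then $p$ large makes this coefficient at most $(1+\epsilon)/\Cp$. The duration of one block serves as $c_\epsilon$.\hfill$\square$

\section{Proof of Theorem \ref{thm-2}}

\emph{Proof of i).} Let the cube be $w^0+[0,1)^{nd}$. Put $M=\lfloor2^{\gamma t}/3\rfloor$, with $t$ large enough that $M\ge2$. We can write
\[
w_i=w_i^0+(\vartheta_i+u_i)/M,
\]
where $\vartheta$ is uniform on $[0,1)^{nd}$, the $u_i$ are uniform on $\{0,\dots,M-1\}^d$, and all of these are independent.

Fix $\vartheta$ and the seed. The first $t$ rounds of the algorithm then form a protocol with inputs $u_i\in\Gamma=(\mathbb{Z}/M\mathbb{Z})^d$. Let agent $i$ round the vector
\[
M\Big(\nabla f(x_i(t))-\sum_jw_j^0\Big)-\sum_j\vartheta_j
\]
to the nearest integer vector and output the result modulo $M$. This is legitimate because $f$, $w^0$ and $\vartheta$ are fixed. On the event in i), the displayed vector is within $M2^{-\gamma t}\le1/3$ of $\sum_ju_j$, so all agents output the sum in $\Gamma$.

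By Definition \ref{def-alg}, Theorem \ref{thm-1}.i) applies with $T=t+o(t)$, uniformly in $\vartheta$ and the seed. The conditional probability of the event is therefore at most
\[
2^{-(d\log M-\Cp T)/(n+1)}=2^{-\frac{d\gamma-\Cp}{n+1}t+o(t)}.
\]
Averaging over $\vartheta$ and the seed proves i).

\emph{Proof of ii).} Take $\gamma'\in(\Cp/d,\gamma)$. The bounds in i) for $\gamma'$ are summable in $t$. Apply the Borel--Cantelli lemma on each of countably many cubes covering $\mathbb{R}^{nd}$, and then Fubini's theorem. For almost every $w$, with probability one,
\[
\max_i\Big\|\nabla f(x_i(t))-\sum_jw_j\Big\|>2^{-\gamma't}\quad\text{for all large }t.
\]
By Assumption \ref{ass-f}, $\|\nabla f(x)-\sum_jw_j\|\le nL_f\,\dist(x,\mathcal{S}_w)$, where the distance to the empty set is infinite. Since $2^{-\gamma't}/(nL_f)>2^{-\gamma t}$ for large $t$, statement ii) follows.\hfill$\square$

\section{Proof of Theorem \ref{thm-3}}

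All sums are exact, so all agents compute the same iterates and take the same restart decisions. Agent $i$ sends at most $b_it$ bits in the first $t$ rounds, on a fixed schedule. Hence Algorithm 1 has rates $b$. Steps 1 and 2 of every attempt take finitely many rounds.

Write $e_i^k=\nabla f_i(x^k)-v_i^k$. Step 2 gives $\sum_iv_i^0=0$, and \eqref{eq:alg} preserves this sum. Therefore
\begin{equation}\label{eq:sum}
\nabla f(x^k)=\sum_ie_i^k.
\end{equation}
Suppose that the test in Step 3 is passed at iteration $k$. Since $\delta_k=2^B\delta_{k+1}$ is a multiple of the rounding step,
\begin{equation}\label{eq:step}
\|q_i^k\|_\infty\le\delta_k,\qquad\|e_i^k-q_i^k\|_\infty\le\tfrac12\delta_{k+1},\qquad\|x^{k+1}-x^k\|_\infty\le n\|A^{-1}\|_\infty\delta_k.
\end{equation}

\emph{Step 1: an attempt that never ends has the required exponent.} In such an attempt, \eqref{eq:step} shows that $x^k$ converges to some $x^\infty$ with $\|x^k-x^\infty\|=\mathcal{O}(2^{-Bk})$. By \eqref{eq:sum} and the test, $\nabla f(x^k)\to0$. Hence $x^\infty=s^\ast$.

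The entries of $q_i^k/\delta_{k+1}$ are integers in $[-2^B,2^B]$. After a shift by $2^B$ they lie in $[0,2^{B+2})$. One iteration, including the test, thus takes
\[
T_B=d\,\tau(B+2)+\tau(1)
\]
rounds, and $\|x_i(t)-s^\ast\|=\mathcal{O}(2^{-Bt/T_B})$. By Theorem \ref{thm-1}.ii),
\[
\liminf_{B\to\infty}\frac{B}{T_B}\ge\frac{\Cp}{(1+\epsilon)d}.
\]
We fix $\epsilon$ and then $B$ so that $B/T_B\ge\gamma$. This choice does not involve the costs.

It remains to show that attempt $a$ never ends if $a$ is large enough. The algorithm then reaches a non-ending attempt after finitely many rounds. Below, asymptotic notation refers to $a\to\infty$ for a fixed problem.

\emph{Step 2: the starting point approaches $s^\ast$.} Let $a\ge nL_f$. Since $0\preceq\nabla^2f\preceq a\mathbf{I}_d$, the map $y\mapsto y-\nabla f(y)/a$ is nonexpansive. Let $\bar y$ be its $a^2$-th iterate from the origin. Rounding changes each step by at most $n\sqrt d/(2a^3)$, so
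\[
\|x^0-\bar y\|\le n\sqrt d/(2a).
\]

For a convex function with $a$-Lipschitz gradient, $j$ gradient steps of size $1/a$ from $y^0$ leave an optimality gap of at most $a\|y^0-s^\ast\|^2/(2j)$ \cite[Theorem 3.1]{Beck}. Thus $f(\bar y)-f(s^\ast)\le\|s^\ast\|^2/(2a)$. By nondegeneracy, $f-f(s^\ast)$ grows quadratically on a ball around $s^\ast$. By convexity, it is bounded away from zero outside that ball. It follows that
\begin{equation}\label{eq:start}
\|x^0-s^\ast\|=\mathcal{O}(a^{-1/2}).
\end{equation}

The definition of $v_i^0$ now gives
\[
\|e_i^0\|_\infty\le a^{-2}+\tfrac1n\|\nabla f(x^0)\|_\infty=\mathcal{O}(a^{-1/2}).
\]
For large $a$ this is at most $\delta_0=a^{-1/4}$, so the first test is passed. Also $A\to\nabla^2f(s^\ast)$. For large $a$, the matrix $A$ is therefore invertible and
\[
\|A^{-1}\|_\infty\le\eta:=2\|\nabla^2f(s^\ast)^{-1}\|_\infty .
\]

\emph{Step 3: all later tests are passed.} Define
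\[
\mathcal{B}_a=\{x:\|x-x^0\|_\infty\le2n\eta\delta_0\},\qquad
\omega_a=\max_i\ \sup_{x\in\mathcal{B}_a}\|\nabla^2f_i(x)-A_i\|_\infty.
\]
By \eqref{eq:start}, the sets $\mathcal{B}_a$ shrink to $s^\ast$. Continuity of the Hessians gives $\omega_a\to0$. Take $a$ so large that $n\eta\,\omega_a\le2^{-B-1}$.

Suppose that the tests at iterations $0,\dots,k$ are passed. By \eqref{eq:step} and $\sum_j\delta_j\le2\delta_0$, both $x^k$ and $x^{k+1}$ lie in the convex set $\mathcal{B}_a$. From \eqref{eq:alg},
\[
e_i^{k+1}=(e_i^k-q_i^k)+\big[\nabla f_i(x^{k+1})-\nabla f_i(x^k)-A_i(x^{k+1}-x^k)\big].
\]
Integrating the Hessian along the segment from $x^k$ to $x^{k+1}$ bounds the norm of the bracket by $\omega_a\|x^{k+1}-x^k\|_\infty$. With \eqref{eq:step},
\[
\|e_i^{k+1}\|_\infty\le\tfrac12\delta_{k+1}+n\eta\,\omega_a\delta_k\le\delta_{k+1}.
\]
So the test at iteration $k+1$ is passed. By induction the attempt never ends, which completes the proof.\hfill$\square$

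\end{document}
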